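\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\Fb}{\bar F}
\DeclareMathOperator{\logit}{logit}

\title{Selectivity Decides: When Leveling-Down Is Unavoidable\\ in Fair Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness constraints are often imposed on classifiers that may not use the sensitive attribute. Such constraints can ``level down,'' lowering the outcomes of both groups, and this is known to depend on the data distribution. We identify what it depends on in selective decisions. We study Bayes-optimal classifiers under demographic parity, equal opportunity and predictive equality as the decision threshold varies. For every distribution, gains and losses from exact parity obey a conservation law across thresholds. Our main result is a sharp dichotomy, governed by an explicit index of how well the features reveal group membership among the highest-scoring candidates. For exact parity, the index is the ratio of a Chernoff bound to a Markov bound. If it is below one, every population with those top candidates levels down at arbitrarily selective thresholds. Otherwise, some such population levels down at no threshold. We give the corresponding index for every fairness tolerance. Under standard tail regularity, we also compute the limiting fraction of selections that the disadvantaged group keeps. For Gaussian features with a logistic outcome, exact demographic parity and equal opportunity drive this fraction to zero, however accurately the features predict the group.
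\end{abstract}

\section{Introduction}

Admissions, hiring and lending decisions are often subject to two requirements at once. Outcomes should be similar across groups, and the decision rule should not use group membership. The first requirement is meant to help the group that is behind. It can also be met by \emph{leveling down}, that is, by selecting fewer people from both groups \citep{mittelstadt}.

\citet{yang} ask whether leveling down is a systematic consequence of fairness constraints, and they study the question for Bayes-optimal classifiers. In the \emph{attribute-aware} regime, where the sensitive attribute is an input, the disadvantaged group never loses. In the \emph{attribute-blind} regime it can lose, because some of its members are \emph{masked}: their features resemble those of the advantaged group. Their sufficient condition for leveling down is very strong. It implies that rejecting every candidate is optimal under exact parity (Remark~\ref{rem:sep}). The main questions therefore remain. \emph{Which blind decisions must level down? How much information about group membership is needed to avoid it? How much does the disadvantaged group lose?}

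We approach these questions by studying all decision thresholds together. The fair classifier at one threshold has no closed form, but the curve of its selection rates has a simple structure that holds for every distribution. This leads to three findings.

\textbf{First}, exact parity acts on selection rates like a mean-preserving contraction of the score (Theorem~\ref{thm:cons}). It moves selections from selective thresholds to lenient ones. The group with the lower mean score always gains on average over thresholds, by an amount that we compute exactly.

\textbf{Second}, we characterize when leveling down is unavoidable (Theorem~\ref{thm:main}). Let $p$ be the population share of the disadvantaged group, and let $q$ be the probability of belonging to it given the features. Let $\mu$ be the distribution of $q$ among the highest-scoring candidates, with mean $m\in(0,p)$. Exact parity levels down at some threshold in \emph{every} population with these $p$ and $\mu$ if and only if
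\[
\inf_{\ell\ge0}\int e^{\ell(u-p)}\,\mu(du)\;<\;\frac mp .
\]
The two sides are Chernoff's and Markov's bounds on $\mu([p,1])$. No smoothness or shape condition is placed on the scores. A related index covers approximate parity, and it shows that mild constraints backfire under weaker conditions than strict ones.

\textbf{Third}, we determine the size of the loss. Theorem~\ref{thm:limit} gives its limit for all regular score tails. Theorem~\ref{thm:mask} bounds the fair selection rate, above and below, by masses of unmasked candidates. For Gaussian features, parity changes a small selection rate $r$ of the disadvantaged group into $r^{1/(1-\rho^2)+o(1)}$, where $\rho$ is the correlation between the score and the group signal (Corollary~\ref{cor:gauss}).

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:all} treats all thresholds together, and Section~\ref{sec:sel} treats selective decisions. All proofs are in the appendix.

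\section{Related Work}\label{sec:rel}

We use the known threshold form of Bayes-optimal fair classifiers \citep{menon,zeng}. In the aware regime, the demographic-parity classifiers for different costs are thresholds of one score, whose law is a Wasserstein barycenter \citep{chzhen,gaucher}. \citet{strack} describe signals that are independent of the attribute through mean-preserving contractions. In the blind regime, \citet{divol} show that the fair selection rate decreases with the cost, but that the selected sets need not be nested. So no single fair score need exist. Theorem~\ref{thm:cons} identifies the distribution that governs the rates even then.

A second line of work studies who gains from fairness. The no-harm property of aware parity appears in \citet{liu} and \citet{benporat}. \citet{hu} show that tightening a constraint on a linear classifier can hurt both groups. The closest work is \citet{yang}, from which we take the framework and the notion of masked candidates. Their conditions are sufficient, concern one threshold, and do not quantify the loss. Models of color-blind affirmative action \citep{chan,fryer} fix the number of places, so both groups cannot lose.

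It is an old idea that reducing the dispersion of scores hurts a group in selective markets and helps it in lenient ones \citep{heckman,bartos}. Related variance effects in fair selection are studied by \citet{emelianov}. \citet{moon} show that scarcity amplifies the disparity of unconstrained rules. \citet{golob} observe in experiments on fair synthetic data that contraction toward the base rate decides who pays for parity. These works do not determine when the optimal blind fair rule levels down. Finally, the power-moment functionals in Theorem~\ref{thm:limit} are known as tail bounds \citep{pinelis}. Here they arise as exact limits of selection ratios.

\section{Preliminaries}\label{sec:pre}

\subsection{Classification}

A \emph{population} is a distribution $P$ of features $X$, a group $S\in\{0,1\}$ and a label $Y\in\{0,1\}$, with $P(S=s,Y=y)>0$ for all $s,y$. A blind classifier $f$ selects a candidate ($\hat Y=1$) with probability $f(X)\in[0,1]$. The aware regime is the special case in which $X$ contains $S$. For a cost $c\in(0,1)$, the risk is
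\[
(1-c)P(\hat Y=0,Y=1)+c\,P(\hat Y=1,Y=0).
\]
It is minimized by $\one[\eta(X)>c]$, where $\eta(x)=P(Y=1\mid X=x)$.

\subsection{Fairness-Aware Classification}

Let $y^\star=\{0,1\}$ for demographic parity (DP), $y^\star=\{1\}$ for equal opportunity (EO), and $y^\star=\{0\}$ for predictive equality (PE). Write $\PP=P(\cdot\mid Y\in y^\star)$, with expectation $\E$. As in \citet{yang}, the \emph{notion-target rate} (NTR) of group $s$ is $\Rate_s(f)=\E[f\mid S=s]$, and the disparity is $\DM(f)=\Rate_1(f)-\Rate_0(f)$. A Bayes-optimal fair classifier minimizes the risk subject to $|\DM(f)|\le\delta$.

Put $p=\PP(S=0)$ and $q=\PP(S=0\mid X)$. Then
\[
\Rate_0(f)=\frac{\E[qf]}p,\qquad \DM(f)=\frac{D(f)}{p(1-p)},\qquad\text{where } D(f)=\E[(p-q)f].
\]
Define the \emph{score} $M=\psi(\eta(X))$ and the \emph{threshold} $a=\psi(c)$, where $\psi(x)$ is $x$ for DP, $-1/x$ for EO, and $1/(1-x)$ for PE. In each case $\psi$ is increasing and $\E|M|<\infty$. The three notions then become one problem.

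\begin{lemma}[Common Form of Fair Classifiers]\label{lem:form}
Up to $\PP$-null sets, the Bayes-optimal fair classifiers are the maximizers of $\E[(M-a)f]$ subject to $|\DM(f)|\le\delta$. A maximizer exists. Every maximizer satisfies, for some $\lambda\in\mathbb R$,
\begin{equation}\label{eq:form}
\one[M+\lambda(q-p)>a]\le f\le\one[M+\lambda(q-p)\ge a]\qquad\PP\text{-a.s.},
\end{equation}
with $\DM(f)=\delta$ if $\lambda>0$. If $f$ and $f'$ satisfy \eqref{eq:form} with multipliers $\lambda<\lambda'$, then $D(f)\ge D(f')$. A rule of the form \eqref{eq:form} with $D(f)=0$ is optimal for $\delta=0$, and it is the only optimum if ties have probability zero.
\end{lemma}

We use this program for all $a\in\mathbb R$. Let $f_a^*=\one[M>a]$ be the unconstrained rule, and put $r_s(a)=\Rate_s(f_a^*)$ and $\Fb(a)=\PP(M>a)$. A fixed $\delta>0$ stops binding once both rates are small, so we measure the tolerance against the existing gap:
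\[
\delta=\theta\,|\DM(f_a^*)|,\qquad\theta\in[0,1).
\]
Let $f_{a,\theta}$ be any optimal fair classifier. Under exact parity ($\theta=0$), let $t(a)$ be its common NTR.

\begin{definition}[Leveling Down and Retention]
Fairness \emph{levels down} at $a$ if both NTRs are strictly lower under $f_{a,\theta}$ than under $f_a^*$. It \emph{levels up} if both are strictly higher. When $r_0(a)>0$, the \emph{retention} of group $0$ is $\Ret_\theta(a)=\Rate_0(f_{a,\theta})/r_0(a)$.
\end{definition}

Group $0$ is \emph{disadvantaged} at $a$ if $r_0(a)<r_1(a)$. In that case fairness levels down exactly when $\Ret_\theta(a)<1$, because the gap also shrinks. The members of group $0$ with $q<p$ are the \emph{masked candidates}.

\subsection{The Retention Index}

\begin{definition}[Retention Index]\label{def:index}
Let $\mu$ be a distribution on $[0,1]$ with mean $m\in(0,p)$. For $\ell\ge0$, put
\[
G(\ell)=\int(p-u)\,e^{\ell(u-p)}\mu(du),\qquad C(\ell)=\frac1m\int u\,e^{\ell(u-p)}\mu(du).
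\]
Let $\ell_\theta$ solve $G(\ell)=\theta(p-m)$. The \emph{retention index} is $\Gamma_\theta(\mu)=C(\ell_\theta)$.
\end{definition}

The function $G$ decreases strictly from $p-m$. It tends to $-\infty$ if $\mu((p,1])>0$, and to $0$ otherwise. So $\ell_\theta>0$ is well defined, provided that in the second case we set $\ell_0=\infty$ and $C(\infty)=p\,\mu(\{p\})/m$. Since $-G$ is the derivative of the convex function $\int e^{\ell(u-p)}d\mu$, in both cases
\begin{equation}\label{eq:chernoff}
\Gamma_0(\mu)=\frac pm\,\inf_{\ell\ge0}\int e^{\ell(u-p)}\mu(du).
\end{equation}
When $m\ge p$, we take \eqref{eq:chernoff} as the definition of $\Gamma_0$.

\section{Fair ML Impacts Across Decision Thresholds}\label{sec:all}

We begin with results that hold for every population.

\begin{theorem}[Contraction and Conservation]\label{thm:cons}
Fix a notion among DP, EO and PE, and impose exact parity.
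\begin{enumerate}[label=(\roman*)]
\item There is a random variable $\tilde M$ with mean $\E M$ such that, for all $a$, $\Pr(\tilde M>a)\le t(a)\le\Pr(\tilde M\ge a)$ and
\begin{equation}\label{eq:meet}
\int_a^\infty t(x)\,dx=\E(\tilde M-a)_+=\min_{\lambda\in\mathbb R}\E\big(M+\lambda(q-p)-a\big)_+ .
\end{equation}
\item For each group $s$, $\displaystyle\int_{\mathbb R}\big(t(a)-r_s(a)\big)\,da=\E M-\E[M\mid S=s]$.
\item Let $h>0$ satisfy $\E e^{hM}<\infty$, and let $\mu_h$ be the law of $q$ when candidates are weighted in proportion to $e^{hM}$. Then
\begin{equation}\label{eq:laplace}
\int_{\mathbb R}e^{ha}\,t(a)\,da\le\Gamma_0(\mu_h)\int_{\mathbb R}e^{ha}\,r_0(a)\,da .
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) says that $\tilde M$ is the greatest lower bound, in convex order, of the adjusted scores $M+\lambda(q-p)$. In particular it is a mean-preserving contraction of $M$. Under DP, part (ii) says that a group's gain, averaged over $c\in(0,1)$, is $P(Y=1)-P(Y=1\mid S=s)$ whenever $\eta$ is calibrated within groups. For all three notions, it shows that no population levels down at every threshold. Part (iii) is a non-asymptotic test. If $\Gamma_0(\mu_h)<1$ for a single $h$, then group $0$ loses on a set of thresholds of positive measure.

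In the following family the whole picture can be drawn.

\begin{proposition}[Three Phases]\label{pp:phases}
Suppose that $M=\varepsilon+\beta(p-q)$, where $\beta>0$ and $q\in(0,1)$ is not constant. Suppose that $\varepsilon$ is independent of $q$ under $\PP$ and has a log-concave density with bounded support. Then there are $a_\uparrow\le a_\downarrow$ in the interior of that support such that
\[
t\ge r_1\ge r_0\ \text{ below }a_\uparrow,\qquad r_1\ge t\ge r_0\ \text{ between }a_\uparrow\text{ and }a_\downarrow,\qquad r_1\ge r_0\ge t\ \text{ above }a_\downarrow .
\]
\end{proposition}

Thus one population passes from leveling up, through redistribution, to leveling down as the threshold rises. For example, take DP with $\beta=1$, $q$ uniform on $\{0.3,0.7\}$, and $\varepsilon$ uniform on $[0.2,0.8]$. For $c\ge0.6$ we have $t=(0.8-c)_+/0.6$ and $r_0=(1-c)/2$. Parity levels down for all $c>5/7$, that is, whenever the unconstrained rule selects less than $5/21\approx24\%$ of candidates.

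\begin{remark}\label{rem:sep}
In the notation of \citet{yang}, $\DM(f)=\int\nu_{\DM}f\,dP$, and $\nu_{\DM}\neq0$ almost surely. Their condition $A_{\max}\le B_{\min}$ gives a $\lambda$ with $\eta-c\le\lambda\nu_{\DM}$ almost surely. Then $\int(\eta-c)f\,dP\le0$ for every exactly fair $f$, so rejecting everyone is optimal. In the example, their condition fails for $5/7<c<0.8$, although both groups lose.
\end{remark}

\section{Fair ML Impacts in the Selective Regime}\label{sec:sel}

We now let the threshold approach the highest score $\bar a=\operatorname{ess\,sup}M$, which we assume to be finite. This always holds for DP and EO. For PE it means that $\eta$ is $\PP$-almost surely bounded away from $1$.

\begin{definition}[Top Profile]
A population has \emph{top profile} $\mu$ if $\bar a<\infty$ and the law of $q$ under $\PP(\cdot\mid M>a)$ converges weakly to $\mu$ as $a\uparrow\bar a$.
\end{definition}

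The mean $m$ of $\mu$ is the share of group $0$ among the best candidates. If $m<p$, group $0$ is disadvantaged at all thresholds close to $\bar a$. The spread of $\mu$ measures how well the features identify the groups of these candidates.

\subsection{Impact on Different Groups}

Our main result shows that the retention index separates the top profiles that force leveling down from those that do not.

\begin{theorem}[When Leveling Down Is Unavoidable]\label{thm:main}
Fix a notion among DP, EO and PE, a share $p\in(0,1)$, and a distribution $\mu$ on $[0,1]$ with mean $m\in(0,p)$. Let $\mathcal P$ be the class of populations with share $p$ and top profile $\mu$.
\begin{enumerate}[label=(\roman*)]
\item Every population in $\mathcal P$ has $\liminf_{a\uparrow\bar a}\Ret_0(a)\le\Gamma_0(\mu)$.
\item If $\Gamma_0(\mu)\ge1$, some population in $\mathcal P$ has $t(a)\ge r_0(a)$ for every $a$.
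\item If $\theta\in(0,1)$, $\Gamma_\theta(\mu)<1$ and $\mu(\{0\})=0$, every population in $\mathcal P$ has $\liminf_{a\uparrow\bar a}\Ret_\theta(a)<1$.
\item If $\mu((p,1])>0$, and in particular if some $\Gamma_\theta(\mu)>1$, then some population in $\mathcal P$ has $\lim_{a\uparrow\bar a}\Ret_\theta(a)=\Gamma_\theta(\mu)$ for every $\theta\in[0,1)$.
\end{enumerate}
In particular, exact parity levels down at some threshold in every population of $\mathcal P$ if and only if $\Gamma_0(\mu)<1$. In that case it does so at thresholds arbitrarily close to $\bar a$.
\end{theorem}

Theorem~\ref{thm:main} places the aware and blind regimes on one scale. By \eqref{eq:chernoff}, $\Gamma_0$ weakly increases under mean-preserving spreads of $\mu$, that is, with more information about the group. In the aware regime $\mu$ is supported on $\{0,1\}$, and
\[
\Gamma_0(\mu)=\Big(\frac{p(1-m)}{m(1-p)}\Big)^{1-p}>1 .
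\]
At the other extreme $\mu$ is a point mass, and $\Gamma_\theta(\mu)=\theta$. This extreme arises whenever the features have compact support, $M$ and $q$ are continuous, and $M$ has a unique maximizer. Unless $q\in\{0,p,1\}$ at that point, every $\theta$ then levels down at some selective thresholds (exchange the groups if $q>p$ there).

The condition $\mu(\{0\})=0$ in part (iii) excludes top candidates who are certainly advantaged. A mild constraint could otherwise be met by rejecting only them. We next examine the role of the tolerance. Let $R^2=\operatorname{Var}(\mu)/(m(1-m))$, the fraction of the variance of $S$ that the features explain among top candidates.

\begin{proposition}[Mild Constraints Backfire First]\label{pp:tol}
Let $0<m<p$. The set $\{\theta\in[0,1):\Gamma_\theta(\mu)<1\}$ is nonempty if and only if
\[
R^2<\frac{p-m}{1-m}.
\]
In that case it is an interval with right endpoint $1$. It equals $[0,1)$ if and only if $\Gamma_0(\mu)<1$.
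\end{proposition}

Suppose that a group forms half of the population and a quarter of the top candidates, and that $\mu(\{0\})=0$. If the features explain less than a third of the variance of $S$ at the top, mild constraints must level down at some selective thresholds.

A mild constraint can backfire where exact parity does not. Let $p=1/2$, and let $\mu$ put odds $\omega>1$ on $1-\gamma$ against $\gamma$, where $\gamma\in(1/2,1)$ is the accuracy of a binary proxy. Then $\Gamma_0(\mu)=\sqrt\omega/((1-\gamma)\omega+\gamma)$. The condition of Proposition~\ref{pp:tol} is $\omega>\gamma/(1-\gamma)$, whereas $\Gamma_0(\mu)<1$ is equivalent to $\omega>(\gamma/(1-\gamma))^2$.

With no assumption on the scores, Theorem~\ref{thm:main} gives leveling down along a sequence of thresholds. The standard condition of extreme value theory gives a limit. Let $\Psi_\alpha(x)=(1-x/\alpha)_+^\alpha$ for $0<\alpha<\infty$, and let $\Psi_\infty(x)=e^{-x}$.

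\begin{definition}[Regular Tail]
The score has a \emph{regular tail of index} $\alpha\in(0,\infty]$ if there is a function $\sigma(a)>0$ such that $\Fb(a+x\sigma(a))/\Fb(a)\to\Psi_\alpha(x)$ as $a\uparrow\bar a$, for every real $x$.
\end{definition}

A finite $\alpha$ means, roughly, that $\Fb(\bar a-v)$ behaves like $v^\alpha$. Small $\alpha$ describes scores that pile up near the top.

\begin{theorem}[Size of the Loss]\label{thm:limit}
Let the population have a top profile $\mu$ with $0<m<p$ and a regular tail of index $\alpha$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta>0$ or $\mu((p,1])>0$, then $\int(p-u)\Psi_\alpha(\ell(p-u))\,\mu(du)=\theta(p-m)$ has a unique root $\ell>0$, and
\[
\lim_{a\uparrow\bar a}\Ret_\theta(a)=\frac1m\int u\,\Psi_\alpha(\ell(p-u))\,\mu(du).
\]
For $\alpha=\infty$ this is $\Gamma_\theta(\mu)$.
\item If $\mu((p,1])>0$ and $\alpha<\infty$, then
\[
\lim_{a\uparrow\bar a}\Ret_0(a)=\frac pm\,\min_{\ell\ge0}\int\Big(1+\frac{\ell(u-p)}{\alpha+1}\Big)_+^{\alpha+1}\mu(du).
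\]
This expression is nondecreasing in $\alpha$. If $\mu(\{0\})=0$, it is below $1$ for all small $\alpha$.
\item If $\mu([p,1])=0$, then $\Ret_0(a)\to0$.
\end{enumerate}
\end{theorem}

In these cases, the leveling down in Theorem~\ref{thm:main} occurs at \emph{all} sufficiently selective thresholds. Part (ii) adds that scores concentrated near the top make matters worse. Even a very accurate proxy then fails to protect the disadvantaged group.

\begin{remark}[Lenient Decisions]
Replace $(Y,S,f,c)$ by $(1-Y,1-S,1-f,1-c)$. This preserves the risk, maps DP to itself, exchanges EO and PE, and turns NTRs into rejection rates. So Theorems~\ref{thm:main} and~\ref{thm:limit} also characterize unavoidable \emph{leveling up} in lenient decisions, when $M$ is bounded below. The share becomes $1-p$, and the profile becomes the law of $1-q$ among the lowest-scoring candidates.
\end{remark}

\subsection{Redistribution Mechanism: The Role of Unmasked Candidates}

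A fair rule can close the gap by rejecting advantaged-like candidates or by adding disadvantaged-like ones. Additions must be paid for out of the surplus $M-a$ of the other selected candidates, since rejecting everyone is always feasible. In a selective decision this surplus is small, so the rule cannot reach far below the threshold. The next result makes this precise without assuming a top profile.

\begin{theorem}[Unmasked Candidates Set the Fair Rate]\label{thm:mask}
Suppose that $M\le b$ almost surely and that group $0$ is disadvantaged at $a<b$. Then
\[
\PP\big(M>a,\ q\ge p\mid S=0\big)\;\le\;t(a)\;\le\;4\,\PP\Big(b-M<\tfrac4p(b-a),\ q>\tfrac p2\ \Big|\ S=0\Big).
\]
\end{theorem}

One may take $b=1$ for DP and $b=-1$ for EO. Heavily masked candidates, with $q\le p/2$, appear in neither bound, however many of them clear the threshold. This lets us treat the Gaussian model. There $m=0$, so Theorem~\ref{thm:main} does not apply.

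\begin{corollary}[Gaussian Populations]\label{cor:gauss}
Let $X\mid S=s\sim N(\bar x_s,\Sigma)$, with $\Sigma$ nonsingular, and let $\logit P(Y=1\mid X=x,S=s)=w^\top x+w_s$. Let $d>0$ be the Mahalanobis distance between the group means. Put
\[
\tau=\sqrt{w^\top\Sigma w},\qquad\rho=\frac{w^\top(\bar x_1-\bar x_0)}{\tau d},\qquad T=\frac{\logit c-w^\top\bar x_0-w_0}\tau,
\]
and assume $\tau>0$ and $0<\rho<1$. Impose exact DP or exact EO. If group $0$ is disadvantaged, $c\ge1-p/8$ and $T\ge1$, then
\begin{equation}\label{eq:gauss}
\log\Ret_0=-\frac{(\rho T-d/2)_+^2}{2(1-\rho^2)}+O(T).
\end{equation}
The constant depends only on $\rho$, $\tau$, $p$, $P(S=0)$, $|w_1-w_0|$ and a lower bound on $d$. For a fixed population, as $c\to1$, group $0$ is eventually disadvantaged and $t=r_0^{1/(1-\rho^2)+o(1)}$.
\end{corollary}

The best predictor of $S$ from $X$ has error at most $\Phi(-d/2)$, where $\Phi$ is the standard normal distribution function. A large $d$ therefore makes the blind rule almost aware on typical candidates. By \eqref{eq:gauss}, this delays the leading term of the loss until $T$ exceeds $d/(2\rho)$. It does not prevent the loss: retention tends to zero for every $d$.

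\section{Conclusion}

Leveling down in the blind regime follows a pattern. Parity moves selections from selective thresholds to lenient ones. In selective decisions, one index of the top candidates determines whether leveling down is unavoidable, and the tail of the score determines its size. A constraint should therefore be assessed by how well groups can be identified among the best candidates. Proxy accuracy in the whole population can be misleading.

Our analysis concerns two groups and a fixed cost, so the number of selections is free to change. Theorems~\ref{thm:main} and~\ref{thm:limit} do not say how selective a given decision must be, although Theorems~\ref{thm:cons} and~\ref{thm:mask} provide non-asymptotic tests. For approximate parity we leave open the boundary case $\Gamma_\theta(\mu)=1$.

\appendix
\section{Proofs for Sections~\ref{sec:pre} and~\ref{sec:all}}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
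The risk equals $(1-c)P(Y=1)-\int(\eta-c)f\,dP$. This gives the first claim for DP. For EO and PE, respectively,
\[
\int_{\eta>0}(\eta-c)f\,dP=c\,P(Y=1)\,\E[(M-a)f],\qquad
\int_{\eta<1}(\eta-c)f\,dP=(1-c)P(Y=0)\,\E[(M-a)f].
\]
The omitted set is $\PP$-null in each case, so decisions on it affect no NTR. A maximizer exists because the classifiers form a weak$^*$ compact subset of $L^\infty(\PP)$.

If $q$ is constant, take $\lambda=0$. Otherwise $W(x)=\max\{\E[(M-a)f]:D(f)=x\}$ is finite and concave on an interval with $0$ in its interior. For an optimal $f$, the point $D(f)$ maximizes $W$ on $|x|\le p(1-p)\delta$. The Kuhn--Tucker condition gives a supergradient $\lambda$ of $W$ at $D(f)$, with $\DM(f)=\delta$ if $\lambda>0$. So $f$ maximizes
\[
\E[(M-a)f]-\lambda D(f)=\E[(M+\lambda(q-p)-a)f]
\]
over all classifiers, which is equivalent to \eqref{eq:form}. Adding the optimality inequalities for $(f,\lambda)$ and $(f',\lambda')$ gives $(\lambda'-\lambda)(D(f)-D(f'))\ge0$. The last claim holds because the displayed objective equals $\E[(M-a)f]$ on exactly fair rules.
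\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $V(a)=\max\{\E[(M-a)f]:D(f)=0\}$. The common NTR of an exactly fair $f$ is $\E f$. Thus $V$ is convex and $-t(a)$ is a subgradient at $a$. Constant rules are fair, so
\[
(\E M-a)_+\le V(a)\le\E(M-a)_+ .
\]
Hence $V(a)\to0$ as $a\to\infty$, and $V(a)+a\to\E M$ as $a\to-\infty$. It follows that $t$ is nonincreasing from $1$ to $0$ and that $V(a)=\int_a^\infty t$. The right-continuous version of $t$ is therefore the survival function of a variable $\tilde M$ with mean $\E M$. For exactly fair $f$ and any $\lambda$,
\[
\E[(M-a)f]=\E[(M+\lambda(q-p)-a)f]\le\E(M+\lambda(q-p)-a)_+ ,
\]
with equality for an optimal $f$ and its multiplier. This proves (i).

Part (ii) holds because the integral of the difference of two survival functions is the difference of the means.

For (iii), use $e^{hx}=h^2\int(x-a)_+e^{ha}\,da$ and \eqref{eq:meet} with $\lambda=\ell/h$:
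\[
h\int e^{ha}t(a)\,da=\E e^{h\tilde M}\le\E e^{hM+\ell(q-p)}=\E e^{hM}\int e^{\ell(u-p)}\mu_h(du).
\]
Also $h\int e^{ha}r_0(a)\,da=\E[qe^{hM}]/p=\E e^{hM}\int u\,\mu_h(du)/p$. Divide, and take the infimum over $\ell\ge0$.
\end{proof}

Since $t$ is nonincreasing, applying \eqref{eq:meet} at $a-\sigma$ gives a bound that we use twice below:
\begin{equation}\label{eq:point}
t(a)\le\frac1\sigma\,\E\big(M-a+\sigma+\lambda(q-p)\big)_+\qquad\text{for all }\sigma>0,\ \lambda\in\mathbb R .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pp:phases}]
The rule $\one[\varepsilon>a]$ is exactly fair and has the form \eqref{eq:form} with $\lambda=\beta$. So $t(a)=\PP(\varepsilon>a)$. Also $r_1\ge r_0$, because $\PP(M>a\mid q)$ is nonincreasing in $q$.

Let $k$ be the density of $\varepsilon$. Since $\PP(S=0\mid X)=q$, the variable $\varepsilon$ is independent of $(q,S)$. For $a$ in the interior of its support,
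\[
\frac{r_s(a)-t(a)}{k(a)}=\int\frac{k(a-x)}{k(a)}\Big(\PP\big(\beta(p-q)>x\mid S=s\big)-\one[x<0]\Big)dx .
\]
The bracket is nonnegative for $x>0$ and nonpositive for $x<0$. By log-concavity, $k(a-x)/k(a)$ is nondecreasing in $a$ for $x>0$ and nonincreasing for $x<0$. So the left side is nondecreasing in $a$.

Both groups put positive mass on each side of $q=p$. Hence $r_1<t$ near the lower end of the support, and $r_0>t$ near the upper end. Take $a_\uparrow$ and $a_\downarrow$ to be the infima of the interior points where $r_1\ge t$ and $r_0\ge t$, respectively. Outside the support, $t$ is $1$ or $0$ and the claim is immediate.
\end{proof}

\section{Proofs for Section~\ref{sec:sel}}

The following lemma describes the selected pool near the top.

\begin{lemma}[Selected Pool]\label{lem:pool}
Let the population have top profile $\mu$. Let $a_n\to\bar a$ with $a_n<\bar a$, let $0<\sigma_n\to0$, and let $\ell_n\to\ell\in[0,\infty)$. Let $f_n$ satisfy \eqref{eq:form} with threshold $a_n$ and multiplier $\sigma_n\ell_n$. Suppose that $\limsup_n\Fb(a_n+x\sigma_n)/\Fb(a_n)\le\Psi(x)$ for all $x$, where $\Psi$ is continuous. Then for every continuous $\phi\ge0$,
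\[
\limsup_n\frac{\E[\phi(q)f_n]}{\Fb(a_n)}\le\int\phi(u)\,\Psi(\ell(p-u))\,\mu(du).
\]
If the tail ratios converge to $\Psi(x)$ for all $x$, then $\E[\phi(q)f_n]/\Fb(a_n)$ converges to the right side for every continuous $\phi$.
\end{lemma}

\begin{proof}
Partition $[0,1]$ into finitely many intervals $I_j$ of length at most $\epsilon$, cutting only at points that are not atoms of $\mu$. Choose $u_j\in I_j$ and put $x_j^\pm=\ell(p-u_j)\pm(\ell+1)\epsilon$. For large $n$, on the event $q\in I_j$,
\[
\one[M>a_n+\sigma_nx_j^+]\le f_n\le\one[M>a_n+\sigma_nx_j^-].
\]
For any sequence $b_n\to\bar a$, the definition of the top profile gives
\[
\E[\phi(q);\,q\in I_j,\,M>b_n]=\Fb(b_n)\Big(\int_{I_j}\phi\,d\mu+o(1)\Big),
\]
where both sides vanish if $b_n\ge\bar a$. Apply this with $b_n=a_n+\sigma_nx_j^\pm$ and sum over $j$. Then let $n\to\infty$ and $\epsilon\to0$. This proves both claims for $\phi\ge0$. The second extends to all continuous $\phi$ by linearity.
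\end{proof}

We prove Theorem~\ref{thm:limit} first, since Theorem~\ref{thm:main}(iv) uses it.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For small $x>0$ we have $\Psi_\alpha(x)>0$, so eventually $a+x\sigma(a)<\bar a$. Hence $\sigma(a)\to0$. Also $D(f_a^*)/\Fb(a)\to p-m$ and $\E[qf_a^*]/\Fb(a)\to m$.

(i) Let $G_\alpha(\ell)$ be the left side of the equation. It is continuous and nonincreasing, and $G_\alpha(0)=p-m$. If $\mu((p,1])>0$, it decreases strictly to $-\infty$. Otherwise it tends to $0$ and decreases strictly while it is positive. So the root $\ell$ is unique, and $G_\alpha(\ell-\epsilon)>\theta(p-m)>G_\alpha(\ell+\epsilon)$ for small $\epsilon>0$.

Let $f^\pm_a$ satisfy \eqref{eq:form} with multipliers $(\ell\pm\epsilon)\sigma(a)$. By Lemma~\ref{lem:pool}, eventually
\[
D(f_a^-)>\theta D(f_a^*)>D(f_a^+).
\]
Let $\lambda_a$ be the multiplier of $f_{a,\theta}$. If $\lambda_a<(\ell-\epsilon)\sigma(a)$, then $D(f_{a,\theta})\ge D(f_a^-)$, which is infeasible. If $\lambda_a>(\ell+\epsilon)\sigma(a)$, then $D(f_{a,\theta})\le D(f_a^+)$, although a positive multiplier requires $D(f_{a,\theta})=\theta D(f_a^*)$. So $\lambda_a/\sigma(a)\to\ell$. Lemma~\ref{lem:pool} with $\phi(u)=u$ gives the limit.

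(ii) The convex function $J_\alpha(k)=\int(1+k(u-p))_+^{\alpha+1}d\mu$ has derivative $-(\alpha+1)G_\alpha(\alpha k)$. It is therefore minimized at $k=\ell/\alpha$, where $G_\alpha(\ell)=0$. The same equation gives
\[
J_\alpha(\ell/\alpha)=\int\Psi_\alpha(\ell(p-u))\,d\mu=\frac1p\int u\,\Psi_\alpha(\ell(p-u))\,d\mu ,
\]
and the formula follows. Monotonicity holds because $(1+x/n)_+^n$ is nondecreasing in $n>0$. Finally, $J_0(1/p)=m/p$. If $\mu(\{0\})=0$, the right derivative of $J_0$ at $1/p$ is $m-p<0$. So $J_0(k)<m/p$ for some $k>0$, and $J_\alpha(k)<m/p$ for small $\alpha$ by continuity.

(iii) If a tail is regular for some function $\sigma$, it is regular for $\sigma(a)=(\bar a-a)/\alpha$ when $\alpha<\infty$, and for $\sigma(a)=\E[M-a\mid M>a]$ when $\alpha=\infty$ \citep[Theorem 1.2.5]{dehaan}. With this choice, for every $x$,
\[
\int_x^\infty\frac{\Fb(a+y\sigma(a))}{\Fb(a)}\,dy\to\int_x^\infty\Psi_\alpha .
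\]
For $\alpha<\infty$ this is bounded convergence, as the integrand vanishes for $y\ge\alpha$. For $\alpha=\infty$ both sides equal $1$ at $x=0$, and bounded convergence applies between $0$ and $x$.

Put $\xi=(M-a)/\sigma(a)$. For closed $B\subseteq[0,1]$, write $\E[(\xi-x)_+;\,q\in B]=\int_x^\infty\PP(\xi>y,\,q\in B)\,dy$. The portmanteau theorem then gives
\[
\limsup_{a\uparrow\bar a}\frac{\E[(\xi-x)_+;\,q\in B]}{\Fb(a)}\le\mu(B)\int_x^\infty\Psi_\alpha .
\]
By \eqref{eq:point}, $t(a)\le\E(\xi+1+L(q-p))_+$ for every $L>0$. For $0<\kappa<p$, split according to $q<p-\kappa$, $p-\kappa\le q<p$ and $q\ge p$. The last part contributes nothing in the limit, so
\[
\limsup_{a\uparrow\bar a}\frac{t(a)}{\Fb(a)}\le\int_{L\kappa-1}^\infty\Psi_\alpha+\mu([p-\kappa,1])\int_{-1}^\infty\Psi_\alpha .
\]
Let $L\to\infty$ and then $\kappa\to0$. Since $r_0(a)/\Fb(a)\to m/p>0$, the claim follows.
\end{proof}

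\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Since $m>0$, both $\Fb$ and $r_0$ are positive on $(-\infty,\bar a)$. They are also nonincreasing, at most $1$, and zero on $[\bar a,\infty)$. So, as $h\to\infty$, the probability densities proportional to $e^{ha}\Fb(a)$ and to $e^{ha}r_0(a)$ concentrate on $(\bar a-\epsilon,\bar a)$, for each $\epsilon>0$. For continuous $\phi$,
\[
\E[\phi(q)e^{hM}]=h\int_{-\infty}^{\bar a}e^{ha}\,\Fb(a)\,\E[\phi(q)\mid M>a]\,da .
\]
Hence $\mu_h\to\mu$ weakly. Fixing $\ell$ in \eqref{eq:chernoff} shows that $\limsup_h\Gamma_0(\mu_h)\le\Gamma_0(\mu)$. By \eqref{eq:laplace}, the average of the nonnegative function $\Ret_0$ under the second density is at most $\Gamma_0(\mu_h)$. This proves (i).

\medskip\noindent\emph{Part (iii).} We choose thresholds at which the score tail is dominated by an exponential. For $n\ge2$, the function $e^{na}\Fb(a)$ is right-continuous and has a finite positive supremum. Choose $a_n$, not an atom of $M$, at which it is at least $1-1/n$ times this supremum. Then $a_n<\bar a$. Moreover $a_n\to\bar a$, because $e^{na_n}\ge\frac12e^{nb}\Fb(b)$ for every $b<\bar a$. By construction,
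\[
\frac{\Fb(a_n+x/n)}{\Fb(a_n)}\le\frac{e^{-x}}{1-1/n}\qquad\text{for all }x .
\]
So the upper bound of Lemma~\ref{lem:pool} applies with $\sigma_n=1/n$ and $\Psi(x)=e^{-x}$.

Let $f_n=f_{a_n,\theta}$ have multiplier $k_n/n$. For large $n$ we have $D(f^*_{a_n})>0$. If $k_n<0$ then $D(f_n)\ge D(f^*_{a_n})$, and if $k_n=0$ then $f_n=f^*_{a_n}$ almost surely. Both are infeasible. So $k_n>0$, the constraint binds, and
\begin{equation}\label{eq:bind}
D(f_n)/\Fb(a_n)\to\theta(p-m).
\end{equation}

Next we bound $k_n$. Choose $L$ with $\int(p-u)_+e^{L(u-p)}d\mu<\theta(p-m)$, and let $f_n^L$ satisfy \eqref{eq:form} with multiplier $L/n$. Whenever $k_n>L$, we have $D(f_n)\le D(f_n^L)\le\E[(p-q)_+f_n^L]$. For large $n$ this contradicts \eqref{eq:bind}, by Lemma~\ref{lem:pool}. So eventually $k_n\le L$.

Pass to a subsequence on which $k_n\to\ell$. By Lemma~\ref{lem:pool}, the measures $B\mapsto\E[f_n;\,q\in B]/\Fb(a_n)$ have bounded mass, so they converge weakly along a further subsequence. By the same lemma and \eqref{eq:bind}, the limit is $g\,d\mu$ for a function $g$ with
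\[
0\le g(u)\le e^{\ell(u-p)},\qquad\int(p-u)\,g\,d\mu=\theta(p-m).
\]
Along this subsequence, $\Ret_\theta(a_n)\to\varrho:=\frac1m\int ug\,d\mu$. We show that $\varrho<1$ in each of three cases.

If $\ell=0$, then $g\le1$. Since $\theta<1$, we have $g<1$ on a set of positive $\mu$-measure. As $\mu(\{0\})=0$, it follows that $\varrho<1$.

If $0<\ell\le\ell_\theta$, then $\varrho\le C(\ell)$. Since $C$ is convex, $C(0)=1$ and $C(\ell_\theta)<1$, we get $\varrho<1$.

If $\ell>\ell_\theta$, put $g^*(u)=e^{\ell_\theta(u-p)}$. Then
\[
g^*(u)\ge g(u)\,e^{(\ell-\ell_\theta)(p-u)}\ge g(u)\big(1+(\ell-\ell_\theta)(p-u)\big).
\]
Integrating gives $\int g^*d\mu\ge\int g\,d\mu$. Since $\int(p-u)g^*d\mu=\theta(p-m)$ as well,
\[
m\varrho=p\int g\,d\mu-\theta(p-m)\le p\int g^*d\mu-\theta(p-m)=m\,\Gamma_\theta(\mu)<m .
\]
This proves (iii).

\medskip\noindent\emph{Realizing a law of $(M,q)$.} For (ii) and (iv) it suffices to give a joint law of $(M,q)$ under $\PP$, with $M$ bounded and $\E q=p$. Indeed, an increasing affine change of $M$ only relabels thresholds, so we may assume that $M$ lies in a compact subset of $\psi((0,1))$. Let $X=(M,q)$. Given $X$, draw $S$ and $Y$ independently, with $P(S=0\mid X)=q$ and $P(Y=1\mid X)=\psi^{-1}(M)$. Give $X$ the prescribed law, reweighted in proportion to $1/P(Y\in y^\star\mid X)$. This population has the prescribed law under $\PP$.

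\medskip\noindent\emph{The construction.} Suppose that $\mu((p,1])>0$, so that $\ell_0$ is finite. Let $q$ have the law proportional to $e^{\ell_0(u-p)}\mu(du)$. Its mean is $p$, because $G(\ell_0)=0$. Fix $A\ge3\ell_0$. Let $Z\in(0,1]$ be independent of $q$, with $\PP(Z<z)=e^{A(1-1/z)}$ for $0<z\le1$. Put
\[
k(z)=\ell_0(1-z/4),\qquad\Lambda(z)=z^2k(z)/A\quad(0\le z\le2),
\]
and $\Lambda(z)=\Lambda(2)$ for $z>2$. Define $M=-Z-\Lambda(Z)(q-p)$.

The function $\Lambda$ is $\frac12$-Lipschitz and $\Lambda(0)=0$. So $z\mapsto z+\Lambda(z)(u-p)$ is strictly increasing for every $u\in[0,1]$, and $\bar a=0$. Consider a threshold $a=-v<0$. Then
\[
M+\Lambda(v)(q-p)>a\iff Z<v .
\]
This rule is exactly fair, and ties have probability zero. By Lemma~\ref{lem:form}, $t(a)=\PP(Z<v)$.

Let $0<v<1$. Given $q=u$, we have $M>a$ exactly when $Z<z_u$, where $z_u+\Lambda(z_u)(u-p)=v$. Here $z_u\le2v$ and $|z_u-v|\le4\ell_0v^2/A$. Therefore
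\[
A\Big(\frac1v-\frac1{z_u}\Big)=k(z_u)(p-u)\frac{z_u}v=k(v)(p-u)+O(v/A),
\]
with a constant that depends only on $\ell_0$. It follows that
\begin{equation}\label{eq:cond}
\PP(M>a\mid q=u)\le t(a)\exp\big(k(v)(p-u)+O(v/A)\big),
\end{equation}
with equality for $v\le1/2$. Letting $v\to0$ shows that the top profile is $\mu$. It also shows that $\Fb(-v)$ is asymptotic to a constant times $e^{-A/v}$. So the tail is regular with $\alpha=\infty$ and $\sigma=v^2/A$.

\medskip\noindent\emph{Part (iv).} Apply Theorem~\ref{thm:limit}(i) to this population. Note that $\mu((p,1])=0$ implies $C\le1$, so $\Gamma_\theta(\mu)>1$ does imply $\mu((p,1])>0$.

\medskip\noindent\emph{Part (ii).} Suppose first that $\mu((p,1])>0$, and use the same population. For $a\le-1$ we have $t(a)=1$, and for $a\ge0$ we have $r_0(a)=0$. For $0<v<1$, multiply \eqref{eq:cond} by $u/p$ and integrate against the law of $q$:
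\[
\frac{r_0(a)}{t(a)}\le e^{O(v/A)}\,\frac{C(\ell_0-k(v))}{C(\ell_0)}=e^{O(v/A)}\,\frac{C(\ell_0v/4)}{\Gamma_0(\mu)} .
\]
The function $C$ is strictly convex, and $C(0)=1\le C(\ell_0)=\Gamma_0(\mu)$. So $\kappa=1-C(\ell_0/4)/\Gamma_0(\mu)$ is positive, and
\[
C(\ell_0v/4)\le(1-v)+v\,C(\ell_0/4)\le(1-\kappa v)\,\Gamma_0(\mu).
\]
For $A$ large enough, $r_0(a)\le t(a)$ for all $v\in(0,1)$.

Suppose now that $\mu((p,1])=0$. Then $\Gamma_0(\mu)=p\,\mu(\{p\})/m\ge1$ forces $\mu$ to be supported on $\{0,p\}$. With a small probability $\epsilon$, let $M=0$ and $q\sim\mu$. Otherwise let $M=-1$ and $q=(p-\epsilon m)/(1-\epsilon)\in(p,1)$. Every member of group $0$ has $q\ge p$. For $-1\le a<0$ we have $D(f_a^*)>0$, so the multiplier is nonnegative. By \eqref{eq:form}, no member of group $0$ loses a selection. For $a<-1$ we have $t(a)=1$, and for $a\ge0$ we have $r_0(a)=0$. This proves (ii).

The final statement follows from (i) and (ii), since group $0$ is disadvantaged near $\bar a$.
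\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:tol}]
The function $C$ is convex, with $C(0)=1$ and
\[
C'(0)=\frac1m\int u^2d\mu-p=m+R^2(1-m)-p .
\]
So $\{\ell>0:C(\ell)<1\}$ is empty if $C'(0)\ge0$, and is an interval with left endpoint $0$ otherwise. The root $\ell_\theta$ decreases in $\theta$ and tends to $0$ as $\theta\to1$. If $\ell_0=\infty$, then $C$ is nonincreasing, so $C(\infty)<1$ exactly when $C'(0)<0$. The claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Since $D(f_a^*)>0$, Lemma~\ref{lem:form} shows that the multiplier is nonnegative. So every candidate with $M>a$ and $q\ge p$ is selected, which gives the lower bound.

For the upper bound, apply \eqref{eq:point} with $\sigma=b-a$ and $\lambda=4\sigma/p$:
\[
t(a)\le\E\Big(\frac{4q}p-2-\frac{b-M}{b-a}\Big)_+ .
\]
The integrand is at most $4q/p$. It vanishes outside the event $E=\{b-M<4(b-a)/p,\ q>p/2\}$. Finally, $\E[q\one_E]/p=\PP(E\mid S=0)$.
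\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $Z=w^\top(X-\bar x_0)/\tau$ and $N=(\bar x_1-\bar x_0)^\top\Sigma^{-1}(X-\bar x_0)/d$. Under $P_0=P(\cdot\mid S=0)$ these are standard normal with correlation $\rho$. The log-likelihood ratio of group $1$ to group $0$ is $dN-d^2/2$.

The function $\eta$ lies between the two group-wise regression functions, and their ratio lies between $e^{-|w_1-w_0|}$ and $e^{|w_1-w_0|}$. Hence, for both DP and EO,
\[
\logit\eta(X)-\logit c=\tau(Z-T)+O(1),\qquad\logit q=-d\,(N-d/2)+O(1).
\]
For $c\ge1-p/8$, the condition $b-M<4(b-a)/p$ implies $\logit\eta>\logit c-\log(8/p)$. So there is a constant $K$ with the following properties. The lower event in Theorem~\ref{thm:mask} contains $\{Z>T+K,\ N<d/2-K\}$. The upper event is contained in $\{Z>T-K,\ N<d/2+K\}$. The event $\{M>a\}$ lies between $\{Z>T+K\}$ and $\{Z>T-K\}$.

On all these events, $P(Y=1\mid X,S=0)$ is bounded below by a positive constant. So ratios of their probabilities under $\PP(\cdot\mid S=0)$ and under $P_0$ agree up to constant factors.

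Write $N=\rho Z+\sqrt{1-\rho^2}\,N'$, with $N'$ standard normal and independent of $Z$. For any $z$ and $x$,
\[
P_0(z<Z<z+1)\,\Phi\Big(\frac{x-\rho(z+1)}{\sqrt{1-\rho^2}}\Big)\le P_0(Z>z,\,N<x)\le\Phi(-z)\,\Phi\Big(\frac{x-\rho z}{\sqrt{1-\rho^2}}\Big).
\]
Also $\log\Phi(-y)=-y_+^2/2+O(1+y_+)$ for all real $y$. So both events in Theorem~\ref{thm:mask} have log-probability
\[
-\frac{T^2}2-\frac{(\rho T-d/2)_+^2}{2(1-\rho^2)}+O(T)
\]
under $P_0$, while $\log P_0(M>a)=-T^2/2+O(T)$. This proves \eqref{eq:gauss}.

Now fix the population and let $c\to1$. The same estimates give
\[
\PP(M>a,\ q>p/2)\le2\,\PP(M>a,\ q>p/2\mid S=0)=o(r_0(a)).
\]
Since $\Fb\ge p\,r_0$, we get $D(f_a^*)\ge(p/2-o(1))\Fb(a)$, so group $0$ is eventually disadvantaged. Then $\log r_0=-T^2/2+O(T)$, and \eqref{eq:gauss} gives $\log t=-T^2/(2(1-\rho^2))+O(T)$.
\end{proof}

\end{document}
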